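# Unbiased Estimation of the Price of Stability, but Not of the Best Equilibrium, in Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of the best equilibrium of a merely monotone stochastic Nash game can be estimated without bias. First, we construct an exactly unbiased estimator of the price of stability (PoS) that draws fewer than 17 samples on average. It needs no sharpness, smoothness or uniqueness assumption, although the PoS is a discontinuous function of the game. Second, we prove that the best equilibrium itself has no unbiased estimator, at any sampling cost, whenever the dimension is at least two and the social cost is nonconstant. We characterize the Lipschitz statistics of the best equilibrium that do have one: they are those that are constant on the connected components of the level sets of the social cost. Third, for smooth and strongly convex social costs, we show that any bias $\delta>0$ is attainable for the best equilibrium, and that the least worst-case expected norm of such an estimator is of order $1/\delta$.

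## 1 Introduction

This paper determines when the bias can be removed from simulation-based estimates of the efficiency of a game. Consider $N$ players. Given the strategies $x^{(-i)}$ of the others, player $i$ solves
$$\min_{x^{(i)}\in X_i}\ \mathbb E\big[f_i\big((x^{(i)};x^{(-i)}),\xi\big)\big],$$
where the law of $\xi$ is accessible only through samples. Put $X=\prod_iX_i\subseteq\mathbb R^n$, $F(x,\xi)=(\nabla_{x^{(i)}}f_i(x,\xi))_{i=1}^N$ and $F(x)=\mathbb E[F(x,\xi)]$. When each player's problem is convex, the Nash equilibria form the solution set of a variational inequality (VI),
$$X^*=\{x\in X: F(x)^T(y-x)\ge0\ \text{ for all }y\in X\}.$$
For a social cost $f(x)=\mathbb E[f(x,\xi)]$, define
$$\mathrm{PoS}=\frac{f^*}{f_{\min}},\qquad f^*=\min_{X^*}f,\qquad f_{\min}=\min_Xf. \tag{1}$$
The *best equilibria* are the points of $X^{\rm best}=\operatorname{argmin}_{X^*}f$.

Jalilzadeh, Yousefian and Ebrahimi [8] estimate the two terms of (1) by $K$ steps of stochastic approximation (SA). They prove that the ratio of the expectations of their estimates is within $\mathcal O(K^{-1/4})$ of the PoS if the game is *weakly sharp*, meaning that for some $\alpha>0$,
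$$F(x^*)^T(x-x^*)\ge\alpha\operatorname{dist}(x,X^*)\qquad\text{for all }x\in X,\ x^*\in X^*. \tag{2}$$
This bounds a systematic error, which averaging independent runs does not reduce. We ask whether that error can be made zero. The following example shows the difficulty.

**Example (A jump in the PoS).** Make one coefficient random in the saddle-point example of [8]:
$$\min_{11\le x_1\le60}\ \max_{10\le x_2\le50}\ \mathbb E[20-0.1x_1x_2+\xi x_1],\qquad \xi\sim\mathcal N(\theta,1),$$
with $f(x)=20+|x_1-x_2|$. Every equilibrium has $x_2=10$. Its first coordinate is $11$ if $\theta>1$, arbitrary if $\theta=1$, and $60$ if $\theta<1$. Hence the PoS is $1.05$ for $\theta\ge1$ and $3.5$ for $\theta<1$. At $\theta=1$, the PoS of the sample average game has mean $2.275$ for every sample size. More generally, an integrable estimator with a fixed sample size has a mean that is continuous in $\theta$, so its worst-case bias is at least $1.225$.

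**Existing literature on equilibrium selection and debiasing.** Rates for optimization over $X^*$ were obtained in [9, 8]. They were improved for Lipschitz mappings in [15], and variance-reduced methods are studied in [5]. To our knowledge, all two-sided rates for the value $f^*$ rely on an error bound such as (2).

Debiasing by a randomly selected level is due to McLeish [11] and to Rhee and Glynn [14]. Blanchet, Glynn and Pei [3] apply it to optimal values and solutions of stochastic programs. They obtain finite variance, assuming among other things a unique solution, twice differentiable costs and strict complementarity. Asi et al. [2] obtain nearly unbiased minimizers of nonsmooth strongly convex functions. For Bernoulli trials, it is known that some discontinuous functions of the parameter have unbiased sequential estimators [1].

**Gap in the literature.** The constructions in [2, 3] use a convergence rate to sum a telescoping series. Merely monotone games admit no uniform rate, as the example shows. We know of no unbiased estimator of the PoS, even under (2), and of no description of the statistics of a selected equilibrium that admit one.

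**Main contributions.**

(i) We give an unbiased estimator of the PoS for merely monotone games with nonsmooth convex social costs (Theorem 1). In place of a rate, we show that the cost of a penalized SA run is trapped between two nearby terms of a bounded monotone sequence. For this class, no estimator can guarantee more than integrability (Proposition 2).

(ii) We characterize the Lipschitz statistics of the best equilibrium that have unbiased estimators (Theorem 2). Locally, they are the functions of the social cost. In particular, the best equilibrium has no unbiased estimator (Corollary 2). An individual player's cost may have none even though the sum of the players' costs has one.

(iii) We find the optimal trade-off between bias and expected norm in estimating the best equilibrium (Theorem 3).

**Outline of the paper.** Section 2 presents the SA routine and the assumptions. Section 3 collects preliminary results, and Section 4 analyzes the routine. Sections 5 and 6 treat the PoS and the best equilibrium, respectively.

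**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|W\|_{L^2}=(\mathbb EW^2)^{1/2}$. The diameter of $X$ is $D$, the projection onto $C$ is $\mathcal P_C$, and $[x,y]$ is a line segment. A subscript $i$ on $F$ or $g$ denotes the $i$th block.

## 2 Algorithm Outline

All our estimators are built from the following routine. It uses the penalization and the random player updates of [8], with a constant penalty and one projection per step.

> **Algorithm 1** (Penalized run)
>
> **Input:** a penalty $\rho\ge0$, a length $K$, and a fixed point $x_0\in X$. Set $\gamma=\sqrt N/((1+\rho)\sqrt K)$.
>
> 1. For $k=0,\dots,K-1$, draw a sample $\xi_k$ and a uniformly random player $i=i_k$. Keep the other blocks unchanged and set
> $$x_{k+1}^{(i)}=\mathcal P_{X_i}\Big(x_k^{(i)}-\gamma\big(g_i(x_k,\xi_k)+\rho F_i(x_k,\xi_k)\big)\Big),$$
> where $g$ is a stochastic subgradient of $f$.
> 2. Return $\bar x=\frac1K\sum_{k<K}x_k$ and $Y=\frac1K\sum_{t<K}f(\bar x,\zeta_t)$, where the $\zeta_t$ are fresh samples of $\xi$.

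The following assumptions hold throughout, and "game" means a game that satisfies them.

**Assumption 1 (Problem properties).** Each $X_i$ is nonempty, compact and convex. The mapping $F$ is continuous and monotone on $X$. The function $f$ is finite and convex on an open convex set containing $X$.

**Assumption 2 (Random samples).** All samples and player indices are independent. For $x\in X$, the measurable oracles $F(x,\xi)$, $g(x,\xi)$ and $f(x,\xi)$ have means $F(x)$, $g(x)\in\partial f(x)$ and $f(x)$. Their second moments are at most $B^2$ for some $B>0$.

**Remark 1.** The only addition to the basic assumptions of [8] is the second moment of $f(x,\xi)$. The algorithms do not use $B$. The sets $X^*$ and $X^{\rm best}$ are nonempty, compact and convex [6, Chapter 2], and $f$ is $B$-Lipschitz on $X$.

## 3 Preliminaries and Background

**Definition 1.** An *estimator* draws samples sequentially, may use an independent random seed, stops after an almost surely finite number $T$ of samples, and returns $Z$. It is *unbiased* if, for every game considered, $Z$ is integrable and its mean equals the target.

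In each of our impossibility proofs the games differ only in the law $P$ of $\xi$. We use only that $T$ is a stopping time for the seed and the samples, and that $Z$ is determined at time $T$. The estimator may therefore observe $\xi$ itself, know all the sample cost functions, and have unlimited computing power.

**Lemma 1 (Semicontinuity).** For every estimator and every Borel function $\Phi\ge0$, the map $P\mapsto\mathbb E_P\Phi(Z)$ is lower semicontinuous in total variation.

*Proof.* It is the supremum over $k$ of $\mathbb E_P[\min\{\Phi(Z),k\}\mathbf 1_{T\le k}]$. Each term is the mean of a bounded function of the seed and $k$ samples, and so is continuous in $P$. ∎

**Lemma 2 (Randomized telescoping [11, 14]).** Let $Q_0=0,Q_1,Q_2,\dots$ be random vectors with $\sum_\ell\mathbb E\|Q_\ell-Q_{\ell-1}\|<\infty$. Let $L$ be independent of them, with $\mathbb P(L=\ell)=\pi_\ell>0$ for $\ell\ge1$. Then $Z=(Q_L-Q_{L-1})/\pi_L$ satisfies
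$$\mathbb E\|Z\|=\sum_\ell\mathbb E\|Q_\ell-Q_{\ell-1}\|,\qquad \mathbb EZ=\lim_\ell\mathbb EQ_\ell.$$

This follows by conditioning on $L$. The next lemma is a consequence of Mignot's theorem that a maximal monotone operator is differentiable almost everywhere in the interior of its domain.

**Lemma 3 ([12]).** Almost every $a\in\operatorname{int}X$ is *regular* in the following sense: $f$ is differentiable at $a$, and there is $C>0$ such that $\|g-\nabla f(a)\|\le C\|x-a\|$ for all $x$ near $a$ and all $g\in\partial f(x)$.

We now describe the points that Algorithm 1 tracks. Monotonicity of the cost along a penalty path is classical in optimization [7], and part (c) below is an exact penalty property (cf. [15]).

**Lemma 4 (The penalty path).** For each $\rho\ge0$ there is $z_\rho\in X$ such that
$$\rho F(z_\rho)^T(x-z_\rho)+f(x)-f(z_\rho)\ge0\qquad\text{for all }x\in X. \tag{3}$$
Fix any such points and put $v_\rho=f(z_\rho)$.

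(a) The values $v_\rho$ are nondecreasing, with $v_0=f_{\min}$. As $\rho\to\infty$, we have $v_\rho\to f^*$, and all cluster points of $z_\rho$ lie in $X^{\rm best}$.

(b) If $\rho<\rho'$, then $v_\rho\le f\le v_{\rho'}$ on $[z_\rho,z_{\rho'}]$.

(c) Under (2), $v_\rho=f^*$ for all $\rho>B/\alpha$.

*Proof.* The map $z\mapsto\operatorname{argmin}_{x\in X}\{\rho F(z)^Tx+f(x)+\frac12\|x-z\|^2\}$ is continuous. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (3).

Let $\rho<\rho'$ and $s=F(z_\rho)^T(z_\rho-z_{\rho'})$. Two applications of (3), followed by monotonicity, give
$$\rho s\le v_{\rho'}-v_\rho\le\rho'F(z_{\rho'})^T(z_\rho-z_{\rho'})\le\rho's.$$
Hence $s\ge0$ and $v_{\rho'}\ge v_\rho$. At $x=z_\rho+\lambda(z_{\rho'}-z_\rho)$, (3) gives $f(x)-v_\rho\ge\rho\lambda s\ge0$. Together with convexity, this proves (b).

For $x^*\in X^{\rm best}$, (3) and monotonicity give
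$$f^*-v_\rho\ge\rho F(x^*)^T(z_\rho-x^*)\ge0. \tag{4}$$
Dividing (3) by $\rho$ shows that every cluster point lies in $X^*$. By (4) its cost is at most $f^*$, which proves (a).

Under (2), inequality (4) yields $\rho\alpha\operatorname{dist}(z_\rho,X^*)\le f^*-v_\rho\le B\operatorname{dist}(z_\rho,X^*)$. This proves (c). ∎

## 4 Performance analysis

We start with a version of the standard SA estimate [13] that holds in $L^2$ under second moments alone.

**Lemma 5 (An error bound).** Consider Algorithm 1. For a deterministic $y\in X$, let
$$R(y)=\max\{0,\ \rho F(y)^T(\bar x-y)+f(\bar x)-f(y)\}.$$
Then $\|R(y)\|_{L^2}\le C_0(1+\rho)/\sqrt K$, where $C_0=\sqrt N(B+D)^2$.

*Proof.* Let $G_k$ agree with $g(x_k,\xi_k)+\rho F(x_k,\xi_k)$ in block $i_k$ and vanish elsewhere. Then $x_{k+1}=\mathcal P_X(x_k-\gamma G_k)$. Given the past, $G_k$ has mean $h_k/N$, where $h_k=g(x_k)+\rho F(x_k)$. Its conditional second moment is at most $b^2$, where $b=(1+\rho)B/\sqrt N$.

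The projection inequality gives
$$2\gamma G_k^T(x_{k+1}-y)\le\|x_k-y\|^2-\|x_{k+1}-y\|^2-\|x_k-x_{k+1}\|^2.$$
Also,
$$G_k^T(x_k-x_{k+1})-\frac{\|x_k-x_{k+1}\|^2}{2\gamma}\le W_k:=\min\Big\{\frac\gamma2\|G_k\|^2,\ D\|G_k\|\Big\}.$$
By convexity and monotonicity, $h_k^T(x_k-y)\ge f(x_k)-f(y)+\rho F(y)^T(x_k-y)$. Summing these relations and using Jensen's inequality, we obtain
$$\frac KNR(y)\le\frac{D^2}{2\gamma}+\sum_kW_k+\Big|\sum_k(h_k/N-G_k)^T(x_k-y)\Big|.$$
The last sum is a martingale with $L^2$ norm at most $Db\sqrt K$. Each $W_k$ has conditional mean at most $\gamma b^2/2$ and conditional second moment at most $D^2b^2$. Subtracting the conditional means therefore gives $\|\sum_kW_k\|_{L^2}\le K\gamma b^2/2+Db\sqrt K$. Since $\gamma=B/(b\sqrt K)$,
$$\|R(y)\|_{L^2}\le(1+\rho)\sqrt{N/K}\,\big(D^2/2+B^2/2+2BD\big)\le C_0(1+\rho)/\sqrt K.\qquad∎$$

The key step is to compare a run with penalty $\ell$ to the exact points with penalties $\ell-1$ and $\ell+1$. This yields a lower bound without any sharpness.

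**Proposition 1 (Two-sided bounds).** Run Algorithm 1 with an integer penalty $\rho=\ell\ge1$. There is a random variable $e_\ell\ge0$ with $\|e_\ell\|_{L^2}\le2\ell(\ell+1)C_0/\sqrt K$ such that
$$v_{\ell-1}-e_\ell\le f(x)\le v_{\ell+1}+e_\ell\qquad\text{for all }x\in[z_{\ell-1},\bar x].$$

*Proof.* Take $e_\ell=(\ell+1)R(z_{\ell+1})+(\ell-1)R(z_{\ell-1})$. Lemma 5 gives the norm bound.

For $y=z_{\ell+1}$, (3) gives $F(y)^T(\bar x-y)\ge-(f(\bar x)-v_{\ell+1})/(\ell+1)$. Hence $R(y)\ge(f(\bar x)-v_{\ell+1})/(\ell+1)$. The upper bound thus holds at $\bar x$. It holds at $z_{\ell-1}$ by Lemma 4, and on the segment by convexity.

For $y=z_{\ell-1}$, subtract (3) at $x=\bar x$ from the expression defining $R(y)$. This gives $F(y)^T(\bar x-y)\le R(y)$. At $x=y+\lambda(\bar x-y)$ with $\lambda\in[0,1]$, (3) then gives
$$f(x)\ge v_{\ell-1}-(\ell-1)\lambda F(y)^T(\bar x-y)\ge v_{\ell-1}-e_\ell.\qquad∎$$

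Unless another length is specified, $(\bar x_\ell,Y_\ell)$ denotes the output of a run with $\rho=\ell$ and $K=2^\ell$.

**Corollary 1 (Summable errors).** With $\eta_\ell=(2\ell(\ell+1)C_0+B)2^{-\ell/2}$, we have
$$\|Y_\ell-v_\ell\|_{L^2}\le v_{\ell+1}-v_{\ell-1}+\eta_\ell,$$
and hence
$$\sum_{\ell\ge1}\|Y_\ell-v_\ell\|_{L^2}\le2(f^*-f_{\min})+\sum_{\ell\ge1}\eta_\ell<\infty.$$

*Proof.* Combine Proposition 1 with $\|Y_\ell-f(\bar x_\ell)\|_{L^2}\le B2^{-\ell/2}$, and telescope using Lemma 4(a). ∎

## 5 Estimating the price of stability

To handle the denominator of (1), let $r_\ell(t)=t/\max\{t^2,\ell^{-2}\}$. This function is bounded by $\ell$, is $\ell^2$-Lipschitz, and equals $1/t$ when $|t|\ge1/\ell$.

> **Algorithm 2** (Unbiased estimation of the PoS)
>
> 1. Draw $L\ge1$ with probabilities $\pi_\ell$ proportional to $2^{-\ell}\ell^{-2}$. Set $Q_0=Y_0=0$.
> 2. For each positive $\ell\in\{L-1,L\}$, make two independent runs of length $2^\ell$. Let $Y_\ell$ be the value returned with $\rho=\ell$, and $Y'_\ell$ the value returned with $\rho=0$. Set $Q_\ell=Y_\ell\,r_\ell(Y'_\ell)$.
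> 3. Return $Z=(Q_L-Q_{L-1})/\pi_L$.

**Theorem 1 (Unbiasedness and sample size).** Algorithm 2 has the following properties.

(i) $\mathbb ET<17$.

(ii) The variable $(Y_L-Y_{L-1})/\pi_L$ is unbiased for $f^*$. If $f_{\min}\ne0$, then $\mathbb E|Z|<\infty$ and $\mathbb EZ=\mathrm{PoS}$.

(iii) If $f_{\min}\neq0$ and (2) holds for some unknown $\alpha>0$, then $\mathbb E|Z|^p<\infty$ for all $p\in[1,2)$.

*Proof.* (i) We have $T\le6\cdot2^L$ and $\sum_\ell2^{-\ell}\ell^{-2}>0.582$. So $\mathbb ET\le6\sum_\ell\ell^{-2}/0.582<17$.

(ii) The first claim follows from Corollary 1 and Lemmas 2 and 4(a). For the second, apply Lemma 5 with $\rho=0$ and $y=z_0$ to get $\|Y'_\ell-f_{\min}\|_{L^2}\le(C_0+B)2^{-\ell/2}$. For $\ell\ge1/|f_{\min}|$,
$$Q_\ell-\frac{v_\ell}{f_{\min}}=Y_\ell\big(r_\ell(Y'_\ell)-r_\ell(f_{\min})\big)+\frac{Y_\ell-v_\ell}{f_{\min}}.$$
Independence and $\|Y_\ell\|_{L^2}\le B$ give
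$$\Big\|Q_\ell-\frac{v_\ell}{f_{\min}}\Big\|_{L^2}\le B(C_0+B)\ell^22^{-\ell/2}+\frac{\|Y_\ell-v_\ell\|_{L^2}}{|f_{\min}|}. \tag{5}$$
The right side is summable, and the finitely many earlier $Q_\ell$ lie in $L^2$. The sequence $v_\ell/f_{\min}$ is monotone and converges to the PoS. Hence $\sum_\ell\mathbb E|Q_\ell-Q_{\ell-1}|<\infty$ and $\mathbb EQ_\ell\to\mathrm{PoS}$. Lemma 2 completes the proof of (ii).

(iii) By Lemma 4(c), $v_\ell$ is eventually constant. Corollary 1 and (5) then give $\|Q_\ell-Q_{\ell-1}\|_{L^2}=\mathcal O(\ell^22^{-\ell/2})$. The terms of $\mathbb E|Z|^p=\sum_\ell\pi_\ell^{1-p}\,\mathbb E|Q_\ell-Q_{\ell-1}|^p$ are therefore $\mathcal O(\ell^62^{-(1-p/2)\ell})$. ∎

**Remark 2.** The average of $M$ independent copies of $Z$ converges almost surely to the PoS. Under (2), the Marcinkiewicz–Zygmund strong law shows that its error is almost surely $o(M^{-1/2+\epsilon})$ for every $\epsilon>0$. The expected total number of samples is less than $17M$.

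A single copy of $Z$ can have very heavy tails. No other construction avoids this.

**Proposition 2 (No higher moments).** There is a family of games indexed by $\theta\in(0,1)$, with $F$ Lipschitz, that has the following property. If $Z$ is unbiased for the PoS on this family, and $\Phi\ge0$ is Borel with $\Phi(z)/|z|\to\infty$ as $|z|\to\infty$, then $\mathbb E_\theta\Phi(Z)=\infty$ for a dense set of $\theta$.

*Proof.* Let $S\subset[0,1]$ be closed, nowhere dense and of measure $1/2$. Put $c(x)=2|S\cap[0,x]|$. Take $X=[0,1]$, $F(x,\xi)=c(x)-\xi$, $\xi\sim\mathcal N(\theta,1)$ and $f(x)=1+x$. Then $\mathrm{PoS}(\theta)=1+\min c^{-1}(\theta)$. This function jumps upward immediately to the right of every value that $c$ takes on a nondegenerate interval. Such values are dense, because the preimage of any open subinterval of $(0,1)$ contains an interval disjoint from $S$.

Suppose $\mathbb E_\theta\Phi(Z)$ is finite on an open interval. By Lemma 1 and Baire's theorem, it is bounded by some $m$ on a smaller open interval. For $\epsilon>0$, choose $c_\epsilon$ such that $\epsilon\Phi(z)+c_\epsilon-z\ge0$ for all $z$. Applying Lemma 1 to this function gives
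$$\limsup_{\theta'\to\theta}\mathrm{PoS}(\theta')\le\mathrm{PoS}(\theta)+\epsilon m$$
throughout the smaller interval. Letting $\epsilon\to0$ contradicts the density of the jumps. ∎

## 6 Estimating the best equilibrium

In this section $X$ has nonempty interior, and $X$ and $f$ are fixed and known. Only the game is unknown. We consider a statistic $\varphi$ of the best equilibrium, such as one firm's output. For the statistic to be well defined when $F=0$, it must be constant on $\operatorname{argmin}_Xf$.

We first construct the hard games. For a finite or infinite sequence $a_0,a_1,\dots$ in $X$, let $S_j$ be the closed convex hull of $\{a_k:k\ge j\}$.

**Definition 2.** The sequence is *ascending* if $a_j$ is the unique minimizer of $f$ on $S_j$ for every $j$. Its *associated games* are those in which $\xi$ is a random index and every player has the cost
$$q(x,\xi)=\tfrac12\operatorname{dist}(x,S_\xi)^2.$$

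Here $F(x,\xi)=x-\mathcal P_{S_\xi}(x)$ is monotone, $1$-Lipschitz and bounded by $D$ on $X$. Assumptions 1 and 2 thus hold for every law of $\xi$. If the support of the law is $\{0,\dots,k\}$, the convex potential $\mathbb Eq(x,\xi)$ vanishes exactly on $S_k$. In that case $X^*=S_k$ and $X^{\rm best}=\{a_k\}$.

The next lemma shows that each jump of the target adds to the expected norm of an estimator. The argument is of the kind used for differences of semicontinuous functions [10].

**Lemma 6 (Accumulation of jumps).** Let $\delta\ge0$, and let $y_0,y_1,\dots$ be a finite or infinite sequence of vectors. Consider an estimator defined for all laws on the index set. Suppose that $Z$ is integrable and $\|\mathbb E_PZ-y_k\|\le\delta$ whenever $P$ has support $\{0,\dots,k\}$.

(a) For each index $J$, some law satisfies $\mathbb E_P\|Z\|\ge\sum_{k<J}(\|y_{k+1}-y_k\|-2\delta)-2$.

(b) If $\delta=0$ and $\sum_k\|y_{k+1}-y_k\|=\infty$, some law satisfies $\mathbb E_P\|Z\|=\infty$.

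*Proof.* Write $A(P)=\mathbb E_P\|Z\|$, and let $P_0$ be the unit mass at $0$. Given $P_k$ with support $\{0,\dots,k\}$ and $t\in(0,1)$, let $P^t$ be $(1-t)P_k$ plus mass $t$ at $k+1$. Choose a unit vector $u$ with $u^T(y_{k+1}-y_k)=\|y_{k+1}-y_k\|$. Lemma 1, applied to $\Phi(z)=\|z\|-u^Tz\ge0$, gives
$$\liminf_{t\downarrow0}A(P^t)\ge\mathbb E_{P_k}\Phi(Z)+u^Ty_{k+1}-\delta\ge A(P_k)+\|y_{k+1}-y_k\|-2\delta.$$
Set $P_{k+1}=P^{t_k}$, with $t_k$ so small that $A(P_{k+1})$ is at least the right side minus $2^{-k}$. Summing proves (a).

For (b), Lemma 1 provides $d_k>0$ such that $A\ge A(P_k)-1$ within total variation distance $d_k$ of $P_k$. In the construction, also require $t_j\le2^{-j-1}\min_{k\le j}d_k$. The laws $P_k$ then converge to a law $P_\infty$ that is within $d_k$ of $P_k$ for every $k$. So $A(P_\infty)\ge A(P_k)-1\to\infty$. ∎

Regularization paths of infinite length are known in convex optimization [4]. We need ascending sequences of infinite length near almost every point, in any direction tangent to the level set of a given $f$.

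**Lemma 7 (Zigzags).** Let $a$ be regular with $f(a)>f_{\min}$, and put $\nu=\nabla f(a)/\|\nabla f(a)\|^2$. If $w\perp\nabla f(a)$ is short enough and $k_0$ is large enough, then
$$a_k=a+\frac{(-1)^kw-\nu}{k},\qquad k\ge k_0,$$
is an ascending sequence in $X$.

*Proof.* Note that $\nabla f(a)\neq0$ because $f(a)>f_{\min}$. Put $C'=C(1+\|\nu\|)$, with $C$ from Lemma 3. Take $\|w\|\le\min\{1,1/(16C')\}$. Take $k_0\ge2C'\|\nu\|$ so large that all $a_k$ lie in $X$ and in the neighborhood given by that lemma.

Fix $j\ge k_0$ and $g\in\partial f(a_j)$, so that $\|g-\nabla f(a)\|\le C'/j$. For $k>j$, put $t=1/j-1/k\ge1/(2j^2)$. Then $a_k-a_j=t\nu+w'$, where $w'\perp\nabla f(a)$ and $\|w'\|\le2\|w\|/j$. Hence
$$g^T(a_k-a_j)\ge t-\frac{C'}j\Big(t\|\nu\|+\frac{2\|w\|}j\Big)\ge\frac t2-\frac1{8j^2}\ge\frac1{8j^2}.$$
It follows that $g^T(x-a_j)\ge1/(8j^2)$ on $S_{j+1}$. Since $S_j=\operatorname{conv}(\{a_j\}\cup S_{j+1})$, the subgradient inequality gives $f>f(a_j)$ on $S_j\setminus\{a_j\}$. ∎

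We can now state the main result of this section.

**Theorem 2 (Statistics that can be estimated without bias).** Let $\varphi:X\to\mathbb R$ be Lipschitz and constant on $\operatorname{argmin}_Xf$. The following are equivalent.

(a) There is an estimator that, for every game, is integrable and satisfies $\mathbb EZ\in\varphi(X^{\rm best})$.

(b) For almost every $x\in X$, $\nabla\varphi(x)$ is a scalar multiple of $\nabla f(x)$.

(c) For every $t$, $\varphi$ is constant on each connected component of $\{x\in\operatorname{int}X:f(x)=t\}$.

When these hold, $\varphi$ is constant on $X^{\rm best}$ in every game, and the estimator can be chosen with $\mathbb ET<\infty$.

*Proof.* **(a) ⇒ (b).** On the convex set $\operatorname{argmin}_Xf$ we have $\nabla\varphi=0$ almost everywhere. Suppose (b) fails. By Rademacher's theorem and Lemma 3, there is a regular point $a$ with $f(a)>f_{\min}$ at which $\varphi$ is differentiable, and a vector $w\perp\nabla f(a)$ with $\nabla\varphi(a)^Tw\ne0$. Shorten $w$ and take the sequence of Lemma 7. Differentiability at $a$ gives
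$$|\varphi(a_{k+1})-\varphi(a_k)|=\frac{2|\nabla\varphi(a)^Tw|}{k}+o(1/k),$$
which is not summable. Reindex the sequence from zero, and apply Lemma 6(b) to the associated games with $y_k=\varphi(a_k)$. The estimator fails to be integrable for one of them, contradicting (a).

**(b) ⇒ (c).** The level $f_{\min}$ is covered by the hypothesis on $\varphi$. Let $a\in\operatorname{int}X$ satisfy $f(a)>f_{\min}$, and let $x^\circ$ minimize $f$ on $X$. For $g\in\partial f(x)$ we have $g^T(x-x^\circ)\ge f(x)-f_{\min}$. Since subgradients are locally bounded, the slope of $f$ in the direction $a-x^\circ$ is bounded below by a positive constant near $a$.

Use orthogonal coordinates $(s,\tau)\in\mathbb R^{n-1}\times\mathbb R$ with $\tau$ along that direction. Then $\Theta(s,\tau)=(s,f(s,\tau))$ is a bi-Lipschitz map from a small open cube around $a$ onto an open set. Put $\psi=\varphi\circ\Theta^{-1}$. Bi-Lipschitz maps preserve null sets, so almost everywhere
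$$\nabla\varphi=(\nabla_s\psi\circ\Theta,\,0)+(\partial_n\psi\circ\Theta)\,\nabla f.$$
The last coordinate of $\nabla f$ is nonzero, so (b) forces $\nabla_s\psi=0$ almost everywhere. On a small cube around $\Theta(a)$, the Lipschitz function $\psi$ therefore depends only on its last coordinate. Thus $\varphi$ is locally constant on each level set, which gives (c).

**(c) ⇒ (a).** Let $\Lambda$ be a Lipschitz constant of $\varphi$. Consider a segment $[x,y]\subseteq X$ on which $f$ has minimum $t$ and maximum $m>f_{\min}$. We claim that
$$|\varphi(x)-\varphi(y)|\le2\Lambda D\,\frac{m-t}{m-f_{\min}}. \tag{6}$$
This is immediate if $t=f_{\min}$. Otherwise choose $x^\circ\in\operatorname{int}X$ and $t'$ with $f(x^\circ)<t'<t$. For $u\in[x,y]$, convexity gives a unique point $\sigma(u)\in[x^\circ,u]$ with $f(\sigma(u))=t'$. This point lies in $\operatorname{int}X$, and it depends continuously on $u$ by uniqueness and compactness. So (c) gives $\varphi(\sigma(x))=\varphi(\sigma(y))$. Convexity also gives
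$$\|u-\sigma(u)\|\le D\,\frac{f(u)-t'}{f(u)-f(x^\circ)}\le D\,\frac{m-t'}{m-f(x^\circ)}.$$
Letting $t'\uparrow t$ and $f(x^\circ)\to f_{\min}$ proves (6).

Let $\varphi_0$ be the value of $\varphi$ on $\operatorname{argmin}_Xf$. By compactness, there are constants $M_\ell\ge1$, independent of the game, such that
$$|\varphi(x)-\varphi_0|\le2^{-\ell}+M_\ell(f(x)-f_{\min})\qquad\text{for all }x\in X. \tag{7}$$
Let $\bar x_\ell$ come from a run with $\rho=\ell$ and length $K_\ell=\lceil2^\ell M_\ell^2\rceil$. Proposition 1 gives $\sum_\ell M_\ell\,\mathbb Ee_\ell<\infty$. Put $Q_\ell=\varphi(\bar x_\ell)$, and take $\pi_\ell$ proportional to $1/(\ell^2K_\ell)$. We may take $M_\ell$ nondecreasing, so the estimator of Lemma 2 has $\mathbb ET<\infty$. We check the hypothesis of that lemma in two cases.

If $f^*=f_{\min}$, then $\varphi=\varphi_0$ on $X^{\rm best}$, and Proposition 1 gives $f(\bar x_\ell)-f_{\min}\le e_\ell$. By (7), $\sum_\ell\mathbb E|Q_\ell-\varphi_0|<\infty$.

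If $f^*>f_{\min}$, then (6) shows that $\varphi$ has a constant value $\varphi^*$ on the convex set $X^{\rm best}$. By Lemma 4(a), $\varphi(z_\ell)\to\varphi^*$. Put $\kappa=(f^*-f_{\min})/2$. For all large $\ell$ we have $v_{\ell-1}-f_{\min}\ge\kappa$. Applying (6) with Lemma 4(b) and with Proposition 1 gives
$$|\varphi(z_\ell)-\varphi(z_{\ell-1})|\le\frac{2\Lambda D}\kappa(v_\ell-v_{\ell-1}),$$
$$|Q_\ell-\varphi(z_{\ell-1})|\le\frac{2\Lambda D}\kappa(v_{\ell+1}-v_{\ell-1}+2e_\ell).$$
Both right sides have summable expectations.

In either case, $\sum_\ell\mathbb E|Q_\ell-Q_{\ell-1}|<\infty$, and $\mathbb EQ_\ell$ converges to the value of $\varphi$ on $X^{\rm best}$. Lemma 2 finishes the proof. ∎

**Corollary 2.** Suppose $n\ge2$ and $f$ is not constant on $X$. Then no estimator is integrable with $\mathbb EZ\in X^{\rm best}$ for every game. This remains true for identical-interest games with bounded, $1$-Lipschitz sample gradients.

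*Proof.* The nonempty open set $\{x\in\operatorname{int}X:f(x)>f_{\min}\}$ contains a regular point. Lemma 7 with $w\ne0$ gives an ascending sequence with $\sum_k\|a_{k+1}-a_k\|=\infty$. Apply Lemma 6(b) to its associated games. ∎

**Remark 3 (Individual costs).** Take two players on $X=[1,2]^2$, and a zigzag with $w\neq0$ for the function $1+\|x\|^2$. Give the players the costs $q(x,\xi)+x_2^2$ and $q(x,\xi)+1+x_1^2$, and let the social cost be their sum. The mapping $F$ is that of the associated games. For a law with support $\{0,\dots,k\}$, $\mathbb Eq$ vanishes on $X^*$, so the best equilibrium is still $a_k$. The second player's cost there is $\varphi(a_k)$, where $\varphi(x)=1+x_1^2$. Since $\nabla\varphi(a)^Tw\ne0$, Lemma 6(b) shows that this cost has no unbiased estimator. The sum of the two costs has one by Theorem 1.

**Remark 4 (Constant social cost).** The assumption on $f$ in Corollary 2 is necessary. Let $u$ be uniform on the unit sphere. The Steiner point $n\,\mathbb E[u\max_{x\in X^*}u^Tx]$ belongs to $X^*$ [16]. Given $u$, make the runs with social cost $-u^Tx$. The bound in Corollary 1 is uniform in $u$, so $-nu(Y_L-Y_{L-1})/\pi_L$ is unbiased for this equilibrium.

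Finally, we quantify how the impossibility in Corollary 2 emerges as the permitted bias tends to zero.

**Theorem 3 (The cost of a small bias).** Let $f$ be $\mu$-strongly convex on $X$, and let $x^*$ denote the unique best equilibrium.

(i) For every $\delta>0$ there is an estimator with $\mathbb ET<6$ such that, for every game,
$$\|\mathbb EZ-x^*\|\le\delta,\qquad\mathbb E\|Z-x_0\|\le\frac{8(f^*-f_{\min})}{\mu\delta}+C_1.$$
The constant $C_1$ depends only on $\mu$, $B$, $D$ and $N$.

(ii) Suppose also that $n\ge2$ and $\nabla f$ is Lipschitz on $X$. There is $c>0$ such that, for all small $\delta>0$, every estimator with bias at most $\delta$ on all games has $\mathbb E\|Z-x_0\|\ge c/\delta$ on some game of Definition 2.

*Proof.* (i) Make independent runs $\bar x_1,\bar x_2,\dots$ of lengths $2^\ell$, omitting the evaluation of $Y_\ell$. Put $\epsilon_\ell=\|\bar x_\ell-z_\ell\|$. Strong convexity, combined with (3) and with Lemma 4(b), gives
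$$\tfrac\mu2\epsilon_\ell^2\le R(z_\ell),\qquad\tfrac\mu2\|z_k-z_j\|^2\le v_k-v_j\quad(j<k).$$
By Lemma 5, $\sum_\ell\mathbb E\epsilon_\ell$ is bounded in terms of $C_0/\mu$. In particular, $\bar x_\ell\to x^*$ almost surely.

Set $u_0=x_0$ and $u_1=\bar x_1$. For $\ell\ge2$, update $u_\ell=\bar x_\ell$ if $\|\bar x_\ell-u_{\ell-1}\|>\delta$, and otherwise keep $u_\ell=u_{\ell-1}$. Let $j<k$ be consecutive update times, counting time $1$. Put $d=\|\bar x_k-\bar x_j\|>\delta$ and $s=\|z_k-z_j\|$. If $s<d/2$, then $d\le2(\epsilon_j+\epsilon_k)$. Otherwise
$$d\le2s\le\frac{4s^2}\delta\le\frac{8(v_k-v_j)}{\mu\delta}.$$
Therefore
$$\sum_{\ell\ge1}\|u_\ell-u_{\ell-1}\|\le D+\frac{8(f^*-f_{\min})}{\mu\delta}+4\sum_\ell\epsilon_\ell.$$
So $u_\ell$ converges almost surely and in $L^1$. Its limit is within $\delta$ of $x^*$, because $\|u_\ell-\bar x_\ell\|\le\delta$.

Draw $L$ as in Algorithm 2 and return $Z=x_0+(u_L-u_{L-1})/\pi_L$. Lemma 2 gives both bounds. Only the first $L$ runs are needed, so $T<2^{L+1}$ and $\mathbb ET<6$.

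(ii) Let $\beta$ be a Lipschitz constant of $\nabla f$. Choose $a\in\operatorname{int}X$ with $\nabla f(a)\ne0$, and put $\nu=\nabla f(a)/\|\nabla f(a)\|^2$. Fix $\tau>0$ such that $[a,a+\tau\nu]\subset\operatorname{int}X$ and $\beta\tau\|\nu\|^2\le1/2$. Set
$$h=82\beta\delta^2,\qquad J=\lfloor\tau/h\rfloor,\qquad b_k=a+kh\nu\quad(0\le k\le J).$$
Choose unit vectors $w_k\perp\nabla f(b_k)$, with signs such that $w_k^Tw_{k-1}\le0$. Put $a_k=b_k+3\delta w_k$. For small $\delta$, these points lie in $X$ and satisfy
$$\|a_{k+1}-a_k\|\ge3\sqrt2\,\delta-h\|\nu\|\ge4\delta,\qquad0\le f(a_k)-f(b_k)\le4.5\beta\delta^2.$$
For $j<k$, let $t=(k-j)h\in[h,\tau]$. Convexity along the line gives $f(b_k)-f(b_j)\ge t$. Also $\|a_k-a_j\|^2\le2t^2\|\nu\|^2+72\delta^2$. Hence
$$\nabla f(a_j)^T(a_k-a_j)\ge f(a_k)-f(a_j)-\tfrac\beta2\|a_k-a_j\|^2\ge\tfrac t2-40.5\beta\delta^2>0.$$
The sequence is thus ascending. Apply Lemma 6(a) to $Z-x_0$ with $y_k=a_k-x_0$. It gives an associated game with $\mathbb E\|Z-x_0\|\ge2\delta J-2$, which is at least $\tau/(82\beta\delta)$ for small $\delta$. ∎
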